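# Sharp Limits of Global Strong Convexity in Time-of-Arrival-Based Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pun and So showed that the squared-range least-squares formulation of source localization is globally strongly convex when the source lies in a certain ball and the noise is small. For anchors in the unit ball of $\mathbb R^d$, this ball has radius at most $\sqrt{2/d}$. We determine how far the result can be improved over all objectives that are sums of unimodal range losses, one per anchor. In every dimension $d\ge2$, the optimal radius is the algebraic number $\kappa=2.2845\ldots$. If the measurements are exact and the source is at distance $\kappa$ or more from the center, then no choice of anchors in the open unit ball and of losses gives a convex objective with a unique minimizer. For every smaller radius, one choice of finitely many anchors and smooth losses gives global strong convexity for all sources within that radius and all sufficiently small noise. We also give a necessary and sufficient condition for a given source when the anchors may be placed in any bounded open convex region. Finally, for exact measurements, we show that the optimal radius becomes $3$ if one only asks for a unique critical point, and we determine how the convexity radius depends on the number of anchors, up to absolute constants.

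*Keywords:* source localization, time of arrival (TOA), global strong convexity, loss design, critical points

## 1. Introduction

Recovering a position from its distances to known anchors is a basic non-convex estimation problem. Let $x^\star\in\mathbb R^d$, with $d\ge2$, be the source, and let $a_1,\dots,a_m\in\mathbb R^d$ be the anchors. Time-of-arrival data yield the ranges
$$r_i=\|x^\star-a_i\|+w_i,\qquad i=1,\dots,m,$$
where $w$ is the noise. We assume that $r_i\ge0$ and write $q_i(x):=\|x-a_i\|^2-r_i^2$. The squared-range least-squares formulation is
$$\min_x\ \sum_{i=1}^m q_i(x)^2. \tag{LS}$$

Let $\bar a$ be the centroid of the anchors and $S:=\sum_i(a_i-\bar a)(a_i-\bar a)^T$. Pun and So [11, Theorem 1] characterized when (LS) is globally strongly convex. For $w=0$, their condition reads
$$\|x^\star-\bar a\|^2<\tfrac2m\lambda_{\min}(S). \tag{1}$$
If the anchors lie in the unit ball, then $\operatorname{tr}S\le m$, so (1) describes a ball of radius at most $\sqrt{2/d}$. The examples in [11] show that this ball can be much smaller than the convex hull of the anchors, and that it can shrink when anchors are added.

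We ask how much of this limitation is caused by the choice of loss. Call $\ell:[0,\infty)^2\to\mathbb R$ a *loss* if, for every $r$, the function $t\mapsto\ell(t,r)$ is non-increasing on $[0,r]$ and non-decreasing on $[r,\infty)$. A *formulation* consists of finitely many anchors and a loss $\ell_i$ for each of them. Its objective is
$$F(x):=\sum_{i=1}^m\ell_i(\|x-a_i\|,r_i). \tag{2}$$
No smoothness is assumed. This class contains (LS), its weighted versions, and the $\ell_p$ and Huber criteria. It also contains the negative log-likelihood for independent noise with any positive unimodal densities whose mode is zero.

### 1.1. Related Works

Beck et al. [2] and Larsson et al. [8] solve (LS) or its weighted version globally without using convexity. For the Gaussian maximum-likelihood objective, strong convexity is known locally around the optimum [10].

Apart from [11], the work closest to ours is that of Fidan, Dasgupta, and Anderson [5]. They give ellipsoidal and polytopic regions of sources for which gradient descent on a weighted version of (LS) converges globally in the noiseless case. These are sufficient conditions for one family of losses. To our knowledge, the polytope in our Theorem 3 first appears there, as a set of sources for which suitable weights exist. What we add in that theorem is a single unweighted loss that serves any compact subset of the interior of the polytope, and a converse for all losses.

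Convex objectives can also be obtained by penalizing only distances that exceed the measurements [3, 13]. Such objectives belong to the class (2), but they do not identify a source outside the convex hull of the anchors. Another way is to subtract measurement equations from one another [6]. This couples different anchors and leaves the class (2), so our lower bounds do not apply to it. We are not aware of an earlier limit on convexity that holds for all of (2).

Our constructions use a two-sided variant of the LINEX loss [14], the asymmetric square loss [9], and the classical fact that exponentiation can turn a function with convex sublevel sets into a convex one. The condition in Theorem 1 is similar in spirit to revealed-preference criteria for the existence of concave utilities [12].

### 1.2. Our Contributions

- *Geometric Perspective:* For a given source and a bounded open convex region of admissible anchor positions, we characterize when a strongly convex formulation exists (Theorem 1). Our main result is that, for the unit ball, the optimal radius is exactly $\kappa=2.2845\ldots$ in every dimension $d\geq 2$ (Theorem 2). The lower bound allows the losses to depend on the source. The matching construction, valid for small noise, uses the same anchors and losses for all sources.

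- *Algorithmic Perspective:* For given anchors with convex hull $K$ and exact measurements, we show that the gradient of a formulation can be made to point away from the source everywhere exactly when the source lies in the interior of $2K-K$ (Theorem 3). With $m\ge3d$ anchors in the unit ball, the optimal convexity radius has order $\min\{1,\sqrt{\log(m/d)/d}\}$ (Corollary 2).

- *Estimation Perspective:* For sources away from the anchors, the convex formulations of Theorem 2 can be tuned to match the Gaussian Cramér–Rao bound to first order in the noise (Proposition 2).

### 1.3. Notation

The closed Euclidean ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and $\mathbb S$ is the unit sphere. For a compact convex set $C$ and $v\in C$, the normal cone at $v$ is $N_C(v)$. Thus, a point $a$ projects onto $v$ if and only if $a-v\in N_C(v)$. For $\lambda,\Lambda>0$, let
$$\phi_{\lambda,\Lambda}(q):=\frac{e^{-\lambda q}}{\lambda}+\frac{e^{\Lambda q}}{\Lambda}.$$
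Its derivative has the sign of $q$. Hence,
$$F(x)=\sum_{i=1}^m c_i\,\phi_{\lambda_i,\Lambda_i}(q_i(x)) \tag{3}$$
is of the form (2) whenever the $\lambda_i$ are positive constants and $c_i,\Lambda_i$ are positive continuous functions of $r_i$ alone. We call (3) an *exponential formulation*.

## 2. Optimization Landscape

Let $\Omega\subset\mathbb R^d$ be a non-empty bounded open convex set in which anchors may be placed. Define the *lens*
$$L(x^\star):=\bigcap_{a\in\Omega}B(a,\|x^\star-a\|).$$
It is compact and convex, and it contains $x^\star$. On the lens, with exact measurements, each term of (2) can only grow as $x$ approaches its anchor. This is the source of the obstruction.

A *trap* is a non-empty compact convex set $C\subseteq L(x^\star)$ such that no point of $\Omega$ projects onto an extreme point of $C$. For instance, a segment in the lens is a trap when $\Omega$ lies strictly between the two hyperplanes perpendicular to it at its endpoints.

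**Theorem 1.** *Fix $x^\star\in\mathbb R^d$.*

*(a) Suppose that $L(x^\star)$ contains a trap and $w=0$. If a formulation with anchors in $\Omega$ has a convex objective, then its set of minimizers has non-empty interior.*

*(b) Suppose that $L(x^\star)$ contains no trap. Then there is an exponential formulation with anchors in $\Omega$, possibly depending on $x^\star$, that is strongly convex on $\mathbb R^d$ for all sufficiently small $w$.*

We use two lemmas, whose proofs follow that of the theorem. The first builds convex functions from Gaussians. The second turns convexity on the lens into global convexity. For a polynomial $h$ of degree at most two with $\nabla^2h\prec2I$, put
$$\Theta(x,b):=h(b)-\|x-b\|^2,\qquad Q(x):=\max_{b\in\mathbb R^d}\Theta(x,b),$$
and let $b(x)$ be the maximizer. Then $Q$ has degree at most two and $\nabla Q(x)=2(b(x)-x)$.

**Lemma 1.** *Let $U\subset\mathbb R^d$ be bounded and open, and let $\mathcal X$ be a compact set of pairs $(h,x)$ with $h$ as above. Suppose that every pair in $\mathcal X$ satisfies*

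*(i) $b(x)\in U$;*

*(ii) $\xi^T\nabla^2Q(x)\,\xi>0$ for all non-zero $\xi\perp\nabla Q(x)$.*

*Then, for all large $\lambda$ and all $(h,x)\in\mathcal X$, the function $G_\lambda(x):=\int_Ue^{\lambda\Theta(x,b)}\,db$ satisfies*
$$\nabla^2G_\lambda(x)\succeq\lambda^{-d/2}e^{\lambda Q(x)}I.$$

**Lemma 2.** *Let $D\subset\mathbb R^d$ be compact, and let*
$$G(x;x^\star)=\sum_{j=1}^J\int_{U_j}g_j(b,\|x^\star-b\|)\,e^{-\lambda_j\|x-b\|^2}\,db, \tag{4}$$
*where the $U_j\subseteq\Omega$ are non-empty open convex sets, $\lambda_j>0$, and the $g_j$ are positive and continuous on $\mathbb R^d\times[0,\infty)$. Suppose that $\nabla_x^2G(x;x^\star)\succ0$ for all $x^\star\in D$ and $x\in L(x^\star)$. Then there are anchors $a_i\in\Omega$, parameters $\lambda_i,c_i$ for (3), and constants $\alpha,\delta,\Lambda_0>0$ such that $\nabla^2F\succeq\alpha I$ on $\mathbb R^d$ whenever $x^\star\in D$, $\|w\|\le\delta$, and all $\Lambda_i\ge\Lambda_0$.*

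*Proof of Theorem 1.* (a) Let $C$ be a trap. A finite convex function on $\mathbb R^d$ is continuous, so $F$ attains its maximum over $C$ at an extreme point $v$. The compact convex set $\operatorname{conv}\{a_i\}-v$ is disjoint from $N_C(v)$. By strict separation, some $u$ in the polar of $N_C(v)$ satisfies $\langle u,a_i-v\rangle>0$ for all $i$. This polar is the closure of the cone generated by $C-v$. Since the inequalities are strict, we may take $u\in C-v$.

Choose $\varepsilon\in(0,1]$ so that every distance $\|v+tu-a_i\|$ is strictly decreasing for $t\in[0,\varepsilon]$. These distances are at most $r_i$, because $v\in L(x^\star)$. Hence, every term of $F(v+tu)$ is non-decreasing in $t$. On the other hand, $F(v+\varepsilon u)\le F(v)$. It follows that each $\ell_i(\cdot,r_i)$ is constant on the interval $[\|v+\varepsilon u-a_i\|,\|v-a_i\|]$. Thus $F$ is constant in a neighborhood of $v+\varepsilon u/2$. By convexity, this neighborhood consists of global minimizers.

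(b) Write $L=L(x^\star)$, and let $\mathcal G$ be the convex cone of functions (4) for this $x^\star$. By Lemma 2, it suffices to find $G\in\mathcal G$ with $\nabla^2G\succ0$ on $L$. Suppose that there is none. Then the functions $(x,\xi)\mapsto\xi^T\nabla^2G(x)\xi$ on $L\times\mathbb S$ form a convex cone that misses the open cone of positive continuous functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $P$ on $L\times\mathbb S$ with
$$\int\xi^T\nabla^2G(x)\,\xi\;dP\le0\qquad\text{for all }G\in\mathcal G. \tag{5}$$

Let $C$ be the convex hull of the support of the $x$-marginal of $P$. Since $C$ is not a trap, there are an extreme point $v$ of $C$ and a point $a\in\Omega$ with $a-v\in N_C(v)$. Being extreme, $v$ belongs to that support. Choose $\tau>0$ with $B(a,4\tau)\subset\Omega$, and put $C':=\{x\in C:\|x-v\|\ge\tau\}$.

The extreme point $v$ does not lie in the compact set $\operatorname{conv}C'$. Hence, some $p'$ with $\|p'\|\le\tau$ satisfies $\langle p',x-v\rangle<0$ on $C'$. For $p:=a-v+p'$, there is then a $\beta>0$ with
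$$\langle p,x-v\rangle\le-\beta\qquad\text{for all }x\in C'.$$

Let $b_0:=v+p$, and let $U\subset\Omega$ be the open ball of radius $3\tau$ about $b_0$. Choose $\varepsilon\in(0,\frac12]$ with $9\varepsilon\tau^2\le\beta$, and set
$$h(b):=2\langle p,b-v\rangle-\|p\|^2+\varepsilon\|b-b_0\|^2.$$
Direct computation gives
$$\Theta(x,b)=2\langle p,x-v\rangle-\|(x-v)-(b-b_0)\|^2+\varepsilon\|b-b_0\|^2,$$
$$b(x)=b_0+\frac{x-v}{1-\varepsilon},\qquad Q(x)=2\langle p,x-v\rangle+\frac{\varepsilon}{1-\varepsilon}\|x-v\|^2.$$
Lemma 1 therefore applies for $x\in B(v,\tau)$. For $x\in C'$ and $b\in U$, we have $\Theta(x,b)\le-\beta$, so $\nabla^2G_\lambda=O(\lambda^2e^{-\lambda\beta})$ on $C'$.

The set $V:=\{x:\|x-v\|<\tau,\ Q(x)>-\beta/2\}$ is a neighborhood of $v$, so $P(V\times\mathbb S)>0$. For large $\lambda$, the integral in (5) for $G_\lambda\in\mathcal G$ is at least
$$P(V\times\mathbb S)\,\lambda^{-d/2}e^{-\lambda\beta/2}-O(\lambda^2e^{-\lambda\beta})>0.$$
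This contradicts (5). □

*Proof of Lemma 1.* With $M:=I-\frac12\nabla^2h\succ0$, we have
$$\Theta(x,b)=Q(x)-(b-b(x))^TM(b-b(x)).$$
The integral of $e^{\lambda\Theta}$ over all $b\in\mathbb R^d$ thus equals $(\pi/\lambda)^{d/2}(\det M)^{-1/2}e^{\lambda Q(x)}$. Its Hessian in $x$ is this quantity times
$$\lambda\left(\nabla^2Q+\lambda\nabla Q\,\nabla Q^T\right).$$
By (ii) and compactness, the matrix in parentheses is uniformly positive definite on $\mathcal X$ for large $\lambda$.

By (i) and compactness, there is an $\eta>0$ such that $\Theta(x,b)\le Q(x)-\eta$ whenever $(h,x)\in\mathcal X$ and $b\notin U$. Since
$$\nabla_x^2e^{\lambda\Theta}=\left(4\lambda^2(x-b)(x-b)^T-2\lambda I\right)e^{\lambda\Theta},$$
the region $b\notin U$ contributes $O(\lambda^2e^{-\lambda\eta}e^{\lambda Q(x)})$ to the Hessian, uniformly on $\mathcal X$. Subtracting this contribution proves the lemma. □

*Proof of Lemma 2.* The set $\{(x^\star,x):x^\star\in D,\ x\in L(x^\star)\}$ is compact. After adding a term with a small constant weight, we may therefore assume that $U_1=\Omega$.

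Replace the $J$ integrals by Riemann sums over disjoint translates of the grid $n^{-1}\mathbb Z^d$. Call the result $G_n$, and take the nodes as anchors. For large $n$, we claim that $\nabla_x^2G_n(x;x^\star)\succ0$ whenever $x^\star\in D$ and $\|x-a_i\|\le\|x^\star-a_i\|$ for all $i$. Otherwise, a sequence of counterexamples is bounded and has a limit point $(x^\star,x)$. Since the anchors become dense in $\Omega$, we have $x\in L(x^\star)$. Since the Hessians converge locally uniformly, this contradicts the hypothesis.

Fix such an $n$. If $a_i$ is a node of the $j$-th sum, assign to it the exponent $\lambda_j$ and the weight
$$c_i(r):=n^{-d}\lambda_j\,g_j(a_i,r)\,e^{-\lambda_jr^2}.$$
Split (3) as $F=F^-+F^+$, where $F^+:=\sum_ic_ie^{\Lambda_iq_i}/\Lambda_i$. Then $F^-$ does not involve the $\Lambda_i$, and it equals $G_n(\cdot\,;x^\star)$ when $w=0$.

By compactness, there are $\alpha,\delta>0$ such that $\nabla^2F^-(x)\succeq\alpha I$ whenever $x^\star\in D$, $\|w\|\le\delta$, and $\max_iq_i(x)\le\delta$. For these $x^\star$ and $w$, the weights $c_i$ are bounded below by some $c>0$. Moreover, $\nabla^2F^-\succeq-\beta I$ on $\mathbb R^d$ for some $\beta>0$, because Gaussians have bounded Hessians. Finally,
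$$\nabla^2F^+(x)\succeq2\sum_ic_ie^{\Lambda_iq_i(x)}I\succ0.$$
Choose $\Lambda_0>0$ with $2ce^{\Lambda_0\delta}\ge\alpha+\beta$. Then $\nabla^2F(x)\succeq\alpha I$ also holds when $\max_iq_i(x)>\delta$. □

The condition in Theorem 1 can be checked by hand in simple geometries.

**Example 1.** *Let $\Omega=(-1,1)^d$ and $x^\star=(s,0,\dots,0)$ with $s\ge1$. A strongly convex formulation for exact measurements exists if and only if $s<1+\sqrt3$. For comparison, (LS) with anchors at the vertices of the cube requires $s<\sqrt2$.*

*Indeed, the lens is $\{x:\|x\|^2-s^2+2\|x-x^\star\|_1\le0\}$. For $s\ge1+\sqrt3$, it contains the segment joining $(1,\pm1,0,\dots,0)$, which is a trap. For $s<1+\sqrt3$, each of its points satisfies*
$$(x_1-1)^2+\sum_{j\ge2}\left(x_j^2+2|x_j|\right)\le(s-1)^2<3,$$
*so $x_1>-1$ and $|x_j|<1$ for $j\ge2$. Given a non-empty compact convex subset of the lens, take an extreme point that minimizes $x_1$. The ray from this point in the direction $(-1,0,\dots,0)$ projects onto it and meets $\Omega$. Hence, there is no trap.*

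The formulation in Theorem 1(b) is designed for one source, whereas a localization system must work without knowing the source. Our main result shows that, for the ball, this requirement does not reduce the radius. Let $\sigma=0.56519\ldots$ be the positive root of $2\sigma^3+2\sigma^2=1$, and define
$$\kappa:=(1+\sigma)\sqrt{1+2\sigma}=2.2845\ldots$$

**Theorem 2.** *Let $d\ge2$, and let $\Omega$ be the open unit ball.*

*(a) If $\|x^\star\|\ge\kappa$ and $w=0$, then no formulation with anchors in $\Omega$ has a convex objective with a unique minimizer.*

*(b) For every $\rho<\kappa$, there are an exponential formulation with anchors in $\Omega$ and constants $\alpha,\delta>0$ such that $\nabla^2F\succeq\alpha I$ on $\mathbb R^d$ whenever $\|x^\star\|\le\rho$ and $\|w\|\le\delta$.*

*Proof.* Put $\omega:=\sqrt{1+2\sigma}=1.4595\ldots$ and $\gamma:=\sigma\omega=0.8249\ldots$. The equation for $\sigma$ gives
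$$\kappa=\gamma+\omega,\qquad\gamma^2+\sigma^2=1,\qquad\omega^2+1=\sigma^{-2},\qquad\kappa^2-\gamma^2=(1+2\sigma)^2. \tag{6}$$
For a given source, choose coordinates in which $x^\star=(s,0)$ with $s\ge0$, and write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Maximizing $\|x-a\|^2-\|x^\star-a\|^2$ over $\|a\|\le1$ shows that
$$L(x^\star)=\{x:\|x\|^2-s^2+2\|x-x^\star\|\le0\}. \tag{7}$$

(a) Let $s=\kappa$ and $x=(\gamma,y)$ with $\|y\|=1$. By (6),
$$\|x\|^2-s^2+2\|x-x^\star\|=1-(1+2\sigma)^2+\frac2\sigma=\frac2\sigma\left(1-2\sigma^2-2\sigma^3\right)=0.$$
Hence, the lens contains the segment joining $(\gamma,\pm y)$. This remains true for $s>\kappa$, since every distance $\|x^\star-a\|$ increases with $s\ge1$. Every point of $\Omega$ projects into the relative interior of this segment. The segment is therefore a trap, and Theorem 1(a) applies.

(b) The key observation is that an anchor at $b$ can compute, from its own exact measurement $r$, the quantity
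$$r^2-\|b\|^2=\|x^\star\|^2-2\langle x^\star,b\rangle,$$
which is affine in $b$. Define
$$H(u):=\left(\frac\gamma\kappa+\frac12\right)u-\frac{u^2}{4\kappa^2},\qquad g(b,r):=\exp\left(\lambda H(r^2-\|b\|^2)+\lambda\varepsilon\|b\|^2\right),$$
where $\varepsilon\in(0,1)$ will be small and $\lambda$ large. With $J=1$, $U_1=\Omega$, $g_1=g$, and $\lambda_1=\lambda$, the function (4) is the function $G_\lambda$ of Lemma 1 for
$$h(b)=H\left(\|x^\star\|^2-2\langle x^\star,b\rangle\right)+\varepsilon\|b\|^2.$$
This is a quadratic polynomial that depends continuously on $x^\star$ and satisfies $\nabla^2h\preceq2\varepsilon I$. By Lemmas 1 and 2, it suffices to find one $\varepsilon$ for which (i) and (ii) hold on the compact set of pairs with $\|x^\star\|\le\rho$ and $x\in L(x^\star)$.

Set
$$\tau:=\frac s\kappa<1,\qquad\nu:=\frac1{1+\tau^2},\qquad\theta:=\frac\gamma\kappa+\frac{1-\tau^2}2,\qquad\zeta:=s\theta.$$
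Since $\gamma/\kappa<\frac12$, we have $\gamma/\kappa\le\theta<1$. Solving $\nabla_b\Theta=0$ and using $\nabla Q=2(b(x)-x)$, we obtain
$$b(x)=\left(\frac{z-\zeta}{1+\tau^2-\varepsilon},\ \frac y{1-\varepsilon}\right),\qquad\nabla^2Q=2\operatorname{diag}\left(\frac1{1+\tau^2-\varepsilon}-1,\ \varepsilon'I\right), \tag{8}$$
where $\varepsilon':=\varepsilon/(1-\varepsilon)$. Let $b^0:=(\nu(z-\zeta),y)$ be the value of $b(x)$ at $\varepsilon=0$. By compactness, (i) holds for all small $\varepsilon$ once we show that $\|b^0\|<1$ for every pair. We consider two cases.

*Case 1: $s\le1$.* The expression in (7) is at least $\|x-x^\star\|^2+2(1-s)\|x-x^\star\|$, so $x=x^\star$. Hence, $\|b^0\|=\nu s(1-\theta)<1$.

If $s=0$, then $\nabla^2Q=2\varepsilon'I$, and (ii) holds. If $s>0$ and $\varepsilon<\gamma/\kappa$, then the first coordinate of $b(x)$ is $s(1-\theta)/(1+\tau^2-\varepsilon)<s$. Thus $\nabla Q(x)$ is a non-zero multiple of $(1,0)$, and (ii) follows from (8).

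*Case 2: $1<s\le\rho$.* Write $y=\|y\|u$ with $\|u\|=1$. By (6), the point $(\gamma,-\sigma u)$ lies in the closure of $\Omega$. It is therefore at least as close to $x$ as to $x^\star$, which gives
$$(z-\gamma)^2+\|y\|^2+2\sigma\|y\|\le(s-\gamma)^2<\omega^2=1+2\sigma.$$
It follows that $\|y\|<1$. Then $\|y\|\ge\|y\|^2$, and so
$$(z-\gamma)^2+\omega^2\|y\|^2\le(s-\gamma)^2. \tag{9}$$
Next, we have
$$\zeta-\gamma=(\kappa-s)\left(\frac{\tau(1+\tau)}2-\frac\gamma\kappa\right).$$
Both terms in the last factor lie in $[0,(1+\tau^2)/2]$, so $\nu|\zeta-\gamma|\le(\kappa-s)/2$. Together with (9), this yields
$$\|b^0\|\le\max\left\{\nu,\frac1\omega\right\}(s-\gamma)+\frac{\kappa-s}2.$$
If the maximum is $1/\omega$, then the right-hand side is less than $(\kappa-\gamma)/\omega=1$, because $\omega<2$. Otherwise, we use $\nu\le\kappa/(2s)$ to bound it by
$$\kappa-\frac12\left(\frac{\kappa\gamma}s+s\right)\le\kappa-\sqrt{\kappa\gamma}<0.92.$$
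Thus $\|b^0\|<1$.

It remains to verify (ii). The point $(1,0)$ is also at least as close to $x$ as to $x^\star$, so $z\ge2-s>2-\kappa$. Using $\zeta\ge\gamma\tau$, $\nu\ge\frac12$, and $1/\kappa<\tau<1$, we get
$$z-b^0_1=\nu(\tau^2z+\zeta)\ge\nu\tau(\gamma+2-\kappa)\ge\frac{2-\omega}{2\kappa}>0.11.$$
Hence, $z-b_1(x)\ge\frac1{10}$ for all small $\varepsilon$, uniformly over the pairs in this case. Let $\xi=(\xi_1,\xi')\ne0$ be orthogonal to $\nabla Q(x)=2(b_1(x)-z,\ \varepsilon'y)$. Then $|\xi_1|\le10\varepsilon'\|\xi'\|$, and in particular $\xi'\ne0$. By (8),
$$\xi^T\nabla^2Q\,\xi\ge-2\xi_1^2+2\varepsilon'\|\xi'\|^2\ge2\varepsilon'(1-100\varepsilon')\|\xi'\|^2,$$
which is positive for $\varepsilon'<\frac1{100}$. □

By scaling, part (a) also covers anchors on the unit sphere when $\|x^\star\|>\kappa$. Compared with the largest ball allowed by (1), Theorem 2 gains a factor of more than $5$ in area for $d=2$ and more than $21$ in volume for $d=3$.

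Reweighting (LS) cannot achieve this gain, even if the weights depend on the source. Indeed, let $w=0$, and let $\bar a$ and $\Sigma$ be the weighted mean and covariance of the anchors. The Hessian at $\bar a$ is a positive multiple of $2\Sigma-\|x^\star-\bar a\|^2I$. Since $\operatorname{tr}\Sigma\le1-\|\bar a\|^2$, convexity forces
$$\|x^\star\|\le\|\bar a\|+\sqrt{2(1-\|\bar a\|^2)/d}\le\sqrt{1+2/d}.$$

Theorem 2(b) chooses the anchors, and we do not give explicit values for their number or for $\delta$. When the anchors are given, a simple loss already covers any compact subset of the interior of their convex hull. This includes the flat configurations in [11]. From now on, let $K:=\operatorname{conv}\{a_1,\dots,a_m\}$ and $\Delta:=\operatorname{diam}K$.

**Proposition 1.** *Suppose that $B(x^\star,\eta)\subseteq K$ with $\eta>0$, and let $0<\varepsilon\le\eta/(m\Delta)$. Define $\phi(q)=q^2$ for $q\ge0$ and $\phi(q)=\varepsilon q^2$ for $q<0$. Then $F=\sum_i\phi(q_i)$ is strongly convex on $\mathbb R^d$, provided that*
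$$E:=\max_i\left|r_i^2-\|x^\star-a_i\|^2\right|<\frac{2\varepsilon}m\lambda_{\min}(S).$$

*Proof.* Translate so that $x^\star=0$. Off the spheres $\{q_i=0\}$, we have
$$\nabla^2F(x)=2\sum_i\phi'(q_i)\,I+4\sum_i\phi''(q_i)(x-a_i)(x-a_i)^T.$$
The noiseless residuals $q_i^\circ:=\|x\|^2-2\langle a_i,x\rangle$ satisfy $\max_iq_i^\circ\ge2\eta\|x\|$ and $\min_iq_i^\circ\ge-2\Delta\|x\|$. Hence,
$$\sum_i\phi'(q_i^\circ)\ge4(\eta-\varepsilon m\Delta)\|x\|\ge0.$$
Since $\varepsilon\le1$, the function $\phi'$ is $2$-Lipschitz, and so $\sum_i\phi'(q_i)\ge-2mE$. Moreover, $\phi''\ge2\varepsilon$ and $\sum_i(x-a_i)(x-a_i)^T\succeq S$. It follows that
$$\nabla^2F\succeq(8\varepsilon\lambda_{\min}(S)-4mE)I$$
off the spheres. This suffices, because $F$ is continuously differentiable and every line meets the spheres in finitely many points. □

## 3. Critical Points

Global convergence of gradient descent does not require convexity. We now find the limits of two weaker properties: that the gradient points away from the source, and that the source is the only critical point. Throughout this section, $w=0$. Define
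$$K^+:=2K-K=\{2p-p':p,p'\in K\}.$$
We call a formulation *differentiable* if each term of (2) is differentiable in $x$.

**Theorem 3.** *(a) Suppose that $B(x^\star,\eta)\subseteq K^+$ with $\eta>0$. Let $\lambda=2m/\eta^2$, $\Lambda=16\lambda\Delta/\eta$, and $F=\sum_i\phi_{\lambda,\Lambda}(q_i)$. Then*
$$\langle\nabla F(x),x-x^\star\rangle\ge m\|x-x^\star\|^2\qquad\text{for all }x\in\mathbb R^d.$$

*(b) If $K$ has non-empty interior and $x^\star\notin\operatorname{int}K^+$, then every differentiable formulation has a point $x\ne x^\star$ with $\langle\nabla F(x),x-x^\star\rangle\le0$.*

*(c) If $x^\star\notin K^+$, then no formulation has a convex objective with a unique minimizer.*

*(d) If $K\subseteq B(0,1)$ and $\|x^\star\|\ge3$, then every differentiable formulation has a critical point in $K$.*

*Proof.* In (a)–(c), translate so that $x^\star=0$. Write $x=tu$ with $t>0$ and $\|u\|=1$, and put $\alpha_i:=\langle a_i,u\rangle$. Then $q_i=t^2-2t\alpha_i$, and the support function of $K^+$ in the direction $-u$ equals $\alpha_{\max}-2\alpha_{\min}$.

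(a) Write $\phi=\phi_{\lambda,\Lambda}$. We have
$$\langle\nabla F(x),x\rangle=\sum_iT_i,\qquad T_i:=\phi'(q_i)(q_i+t^2).$$
A term $T_i$ is negative only if $-t^2<q_i<0$. In that case $T_i\ge-t^2A$, where $A:=|\phi'(-t^2)|\le e^{\lambda t^2}$. In that case we also have $t<2\alpha_i\le4\Delta$, because $K^+\subseteq B(a_i,2\Delta)$. Since $\alpha_{\max}-2\alpha_{\min}\ge\eta$, one of the following cases occurs.

*Case 1: $\alpha_j\ge t+\eta/2$ for some $j$.* Then $q_j\le-t^2-t\eta$. For $v\ge0$, we have
$$|\phi'(-v)|=e^{\lambda v}\left(1-e^{-(\lambda+\Lambda)v}\right)\ge\lambda v,$$
and the factor in parentheses increases with $v$. Hence,
$$|\phi'(q_j)|\ge\max\{e^{\lambda t\eta}A,\ \lambda t\eta\}\ge\lambda t\eta\max\{A,1\}.$$
This gives $T_j\ge2mt^2\max\{A,1\}$, and therefore $\sum_iT_i\ge mt^2$.

*Case 2: $t-2\alpha_j\ge\eta/2$ for some $j$.* Then $q_j\ge t\eta/2$ and $\phi'(q_j)\ge e^{\Lambda q_j}-1\ge\Lambda q_je^{\Lambda q_j/2}$. Since $\eta\le2\Delta$, we have $\Lambda\ge4\lambda$. Thus
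$$T_j\ge\tfrac14\Lambda\eta^2t^2e^{\Lambda t\eta/4}\ge2mt^2e^{4\lambda\Delta t}.$$
Each negative term is at least $-t^2e^{4\lambda\Delta t}$, so again $\sum_iT_i\ge mt^2$.

(b) Choose $u$ with $\alpha_{\max}\le2\alpha_{\min}$. As $\alpha_{\min}<\alpha_{\max}$, we have $\alpha_{\min}>0$. At $x=\alpha_{\max}u$, all $q_i$ are non-positive. At any such point, the monotonicity of the losses gives
$$\nabla F(x)=\sum_i\psi_i\,(a_i-x)\qquad\text{with }\psi_i\ge0. \tag{10}$$
Here, the $i$-th term has zero gradient if $q_i=0$ or $x=a_i$. Since $\langle a_i-x,x\rangle\le0$ for all $i$, the claim follows.

(c) Choose $u$ with $\alpha_{\max}<2\alpha_{\min}$, so that $\alpha_{\min}>0$. For $t\in[\alpha_{\max},2\alpha_{\min}]$, each distance $\|tu-a_i\|$ is non-decreasing and at most $r_i$. Hence, $F(tu)$ is non-increasing on this interval. However, $x^\star=0$ minimizes $F$, and a convex function with a unique minimizer increases strictly along every ray from it.

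(d) Let $x$ maximize $F$ over $K$. Since $\|x-a_i\|\le2\le r_i$ for all $i$, (10) holds. Optimality gives $\langle\nabla F(x),a_i-x\rangle\le0$ for all $i$. Multiplying by $\psi_i$ and summing, we get $\|\nabla F(x)\|^2\le0$. □

If $K\supseteq B(0,\theta)$, then $K^+\supseteq B(0,3\theta)$. For anchors in the open unit ball, parts (a) and (d) thus show that the optimal radius for having a unique critical point is exactly $3$. For sources with $\kappa\le\|x^\star\|<3$, strong convexity is impossible, yet the following guarantee is available.

**Corollary 1.** *In the setting of Theorem 3(a), for every initial point $x_0$, gradient descent with a sufficiently small constant step size converges linearly to $x^\star$.*

*Proof.* Let $M\ge m$ bound $\|\nabla^2F\|$ on $B(x^\star,\|x_0-x^\star\|)$, and take a step size $0<\beta\le m/M^2$. Since $\nabla F(x^\star)=0$, induction gives
$$\|x_{k+1}-x^\star\|^2\le(1-2\beta m+\beta^2M^2)\|x_k-x^\star\|^2\le(1-\beta m)\|x_k-x^\star\|^2.\qquad\square$$

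Theorem 3(c) also limits what a small number of anchors can achieve. Let $\rho(m,d)$ be the supremum of all $\rho$ such that some formulation with at most $m$ anchors in the open unit ball is strongly convex for every $x^\star\in B(0,\rho)$. By Theorem 2, $\rho(m,d)\to\kappa$ as $m\to\infty$.

**Corollary 2.** *For $m\ge3d$, the quantity $\rho(m,d)$ equals $\min\{1,\sqrt{\log(m/d)/d}\}$ up to absolute constant factors.*

*Proof.* If $\rho$ is attainable, then Theorem 3(c) gives $B(0,\rho)\subseteq K^+\subseteq3\operatorname{conv}\{\pm a_i\}$. By [1, 4], the convex hull of $N$ points in the unit ball has at most $(C\log(1+N/d)/d)^{d/2}$ times the volume of the ball, where $C$ is an absolute constant. Together with $\rho\le\kappa$, this proves the upper bound.

For the lower bound, let $k=\min\{d,\lfloor\log_3(m/d)\rfloor\}$, and split the coordinates into $n=\lceil d/k\rceil$ blocks of size at most $k$. On the unit sphere of each block, take a $1$-net with at most $3^k$ points. This uses at most $m$ points in total. Every unit vector has norm at least $1/\sqrt n$ on some block, so its inner product with some net point is at least $1/(2\sqrt n)$. Taking the net points scaled by $\frac12$ as anchors, we get $K\supseteq B(0,1/(4\sqrt n))$. Proposition 1 now gives $\rho(m,d)\ge1/(8\sqrt n)$, and $n\le2d/k$. □

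In particular, with $m=O(d)$ anchors, no loss improves on the radius $\sqrt{2/d}$ by more than a constant factor. A radius bounded away from zero requires exponentially many anchors in $d$.

## 4. Estimation Performance

The weights $c_i$ in Theorem 2 are highly uneven, which might seem to degrade the estimate. However, the parameters $\Lambda_i$ are still free, and they can compensate for the weights near the source. The tuning below reproduces locally the familiar weighting of (LS) by $r_i^{-2}$ [7, 8].

**Proposition 2.** *Fix $\rho<\kappa$, and take the anchors and the parameters $\lambda_i,c_i$ constructed in Theorem 2(b). For every $\eta>0$, the functions $\Lambda_i(r_i)$ can be chosen so that the conclusion of Theorem 2(b) holds and, in addition, the minimizer $\hat x$ of $F$ satisfies*
$$\hat x-x^\star=\Big(\sum_iu_iu_i^T\Big)^{-1}\sum_iw_iu_i+O(\|w\|^2),\qquad u_i:=\frac{x^\star-a_i}{\|x^\star-a_i\|},$$
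*as $w\to0$, for every $x^\star\in B(0,\rho)$ whose distance from each anchor exceeds $\eta$.*

*Proof.* For $r\in[\eta,4]$, set $\Lambda_i(r):=M/(c_i(r)r^2)-\lambda_i$, where $M$ is so large that $\Lambda_i\ge\Lambda_0$ on this interval. (If $\eta\ge4$, no source qualifies and any $\Lambda_i\ge\Lambda_0$ will do.) Extend $\Lambda_i$ continuously by constants. By Lemma 2, strong convexity is preserved.

For small $w$, all $r_i$ lie in $[\eta,4]$. Since $\nabla F(x^\star)=O(\|w\|)$, strong convexity gives $\hat x-x^\star=O(\|w\|)$. Moreover,
$$c_i\phi_{\lambda_i,\Lambda_i}'(q)=\frac{M}{r_i^2}\,q+O(q^2),\qquad q_i(\hat x)=2r_i\left(\langle u_i,\hat x-x^\star\rangle-w_i\right)+O(\|w\|^2).$$
Substituting these into $\nabla F(\hat x)=0$ yields
$$\sum_i\left(\langle u_i,\hat x-x^\star\rangle-w_i\right)u_i=O(\|w\|^2).$$
The matrix $\sum_iu_iu_i^T$ is invertible, since it equals $\nabla^2F(x^\star)/(4M)$ when $w=0$. □

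For $w\sim\mathcal N(0,\sigma_w^2I)$, the leading term has covariance $\sigma_w^2(\sum_iu_iu_i^T)^{-1}$, which is the Cramér–Rao lower bound for these anchors. This is a small-noise statement, and the constant in the remainder depends on the formulation.

## 5. Conclusion

We determined how far the global strong convexity of (LS) can be extended by changing the loss. For anchors in the unit ball and exact measurements, the optimal radius is $\kappa=2.2845\ldots$ for strong convexity and $3$ for uniqueness of the critical point, in every dimension $d\ge2$. For a general convex anchor region and a given source, traps are the only obstruction to strong convexity. It remains open whether, in such a region, one formulation can serve every compact set of trap-free sources, as it does for the ball. It would also be useful to quantify how the number of anchors and the tolerable noise behave as the radius approaches $\kappa$.
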